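# Sharp negative transfer in the double soft-thresholded model for multi-group scalar on vector-valued image regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double soft-thresholded prior of Roy and Lan links the coefficient images of several groups through a shared latent Gaussian process. We determine what this link can cost a small group. We take the prior with identity cross-component covariance, a fixed number of groups, Gaussian predictors with bounded spectrum on a fine grid, known error variance, and $\alpha$-Hölder coefficients in dimension $d\ge2$. Suppose the largest group has $N$ subjects and another has $N^\gamma$, with $0<\gamma<1$, and put $\gamma_*=d/(2\alpha+d)$. If $\gamma>\gamma_*$, the worst-case posterior contraction rate in the smaller group is $N^{-(\gamma-\gamma_*)/2+o(1)}$. This is polynomially slower than the rate obtained by discarding the other groups, and the exponent cannot be improved even for fixed coefficients. If $\gamma<\gamma_*$, there are coefficients for the other groups, depending on $N$ and tending to zero in Hölder norm, under which the posterior is inconsistent for every nonzero coefficient of the smaller group. Two groups suffice for these lower bounds.

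**Keywords:** Image regression, Lower bound, Multi-group, Negative transfer, Posterior contraction, Soft-thresholding.

## 1 Introduction

Imaging studies often combine a large cohort with a small one, hoping that the small cohort will benefit. Roy and Lan (2022) proposed a Bayesian model for several cohorts with vector-valued images. Each group's coefficient is obtained by thresholding the sum of a shared Gaussian process and a thresholded group-specific process. For a single group of size $n$, they state the contraction rate $n^{-\alpha/(2\alpha+d)}$ up to logarithms. Their Section 3.3 asserts that the single-group results carry over to each group as all group sizes grow, with no condition on relative sizes.

We show that such a condition is needed, and we find the exact polynomial price of imbalance. Where a large group has no effect, its likelihood asks only that its latent field remain inside a ball. The shared process can therefore oscillate there with amplitude of order one. A faint feature elsewhere in the image can make these oscillations very rapid, and a small group has too few observations to cancel them.

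The main difficulty is that the large group has a process of its own, which might absorb the faint feature. We construct a feature that it cannot absorb, and we bound the resulting length scale with its sharp constant.

Soft-thresholded Gaussian processes were introduced for scalar images by Kang, Reich and Staicu (2018). Our upper bound follows Ghosal, Ghosh and van der Vaart (2000) and van der Vaart and van Zanten (2009). Our lower bounds use the principle, applied to Gaussian priors by Castillo (2008), that sets of sufficiently small prior mass receive negligible posterior mass. The Fourier approach to small balls is related to that of Aurzada et al. (2009). For multi-output Gaussian processes, Ashton and Sollich (2012) studied learning curves, while Kontar, Raskutti and Zhou (2019) and Li and Kontar (2020) related negative transfer to the latent structure. We know of no earlier lower bound for the double soft-thresholded prior.

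Under the assumptions of Section 3, the contributions are a) a contraction rate for arbitrary group sizes; b) a worst-case inconsistency result, with a sharp exponent for the critical imbalance; and c) a lower bound matching the exponent in a). Section 2 describes the model and Section 3 states the results. Section 4 gives the construction and Section 5 discusses limitations. The proofs are in the Supplementary materials.

## 2 Modeling framework

There are $G\ge2$ groups of sizes $n_1,\dots,n_G$. Group 1 is the largest, and we write $N=n_1$ and $m=n_G$. Subject $i$ of group $g$ has an image $D_i(v)\in\mathbb R^q$, observed at locations $v_1,\dots,v_p$ in $\mathcal B=[0,1]^d$, and a response

$$Y_i=p^{-1/2}\sum_{j=1}^pD_i(v_j)^T\beta_g(v_j)+\varepsilon_i,\qquad \varepsilon_i\sim \mathrm{Normal}(0,1).$$

The intercepts and the error variance are treated as known.

### 2.1 Soft-thresholding of the norm

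For $x\in\mathbb R^q$ with Euclidean norm $|x|$, let $h_\lambda(x)=(1-\lambda/|x|)_+x$. This is the proximal map of $\lambda|\cdot|$. It is 1-Lipschitz in both $x$ and $\lambda$, and $h_{c\lambda}(cx)=c\,h_\lambda(x)$ for $c>0$. Away from zero it can be inverted stably.

**Lemma 1 (Inversion).** For $x\in\mathbb R^q$ and $z\ne0$,

$$\big|x-z-\lambda z/|z|\big|\le(1+2\lambda/|z|)\,|h_\lambda(x)-z|.$$

*Proof.* If $h=h_\lambda(x)\ne0$, use $x=h+\lambda h/|h|$ and $\big|h/|h|-z/|z|\big|\le2|h-z|/|z|$. Otherwise $|x|\le\lambda$, and the left side is at most $|z|+2\lambda$. ∎

### 2.2 Double soft-thresholding

The prior of Roy and Lan is

$$\beta_g(v)=h_\lambda\big\{W(v)+h_{\lambda_g}(W_g(v))\big\},\qquad g=1,\dots,G.$$

The field $W$ is shared and $W_g$ is specific to group $g$. They are denoted by $\widetilde\beta$ and $\widetilde\alpha_g$ in that paper.

## 3 Theoretical support

*Notations:* The symbols $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote Lebesgue norms on $\mathcal B$. The first is the loss used by Roy and Lan. The space $\mathcal C^\alpha$ is the Hölder space of order $\alpha>0$, and $e$ is the first coordinate vector of $\mathbb R^q$. The data are $\mathcal D_N$. Limits are taken as $N\to\infty$, with $d,q,G,\alpha$ fixed, and posterior probabilities converge in probability under the truth. Constants $c,C>0$ may change from line to line. We put

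$$\gamma_*=\frac d{2\alpha+d}.$$

### 3.1 Assumptions

**Assumption 1 (Design points).** We have $d\ge2$. The locations are the centers of a regular partition of $\mathcal B$ into $p\ge cN^d$ cubes.

**Assumption 2 (Predictor process).** The vectorized images are i.i.d. centered Gaussian vectors, independent of the errors. The eigenvalues of their covariance lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$.

**Assumption 3 (Coefficient functions).** The true coefficients $\beta_{0,g}$ may depend on $N$, but remain bounded in $\mathcal C^\alpha$.

**Assumption 4 (Prior).** The variables $a^d,a_1^d,\dots,a_G^d$ have a fixed gamma distribution, and $\lambda,\lambda_1,\dots,\lambda_G$ are uniform on $(0,R)$. All are independent. Given these, $W,W_1,\dots,W_G$ are independent centered Gaussian fields with independent coordinates. Their kernels are $\kappa_a,\kappa_{a_1},\dots,\kappa_{a_G}$, where $\kappa_a(v-v')=\exp(-a^2|v-v'|^2)$.

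The identity cross-component covariance in Assumption 4 is the one used in the calculations of Roy and Lan. Assumption 2 keeps their condition on the population covariance. We drop their condition on the sample second-moment matrix. It is used there to bound the smallest eigenvalue of that matrix from below, which is impossible when $qp$ exceeds the sample size.

### 3.2 Results for multiple groups

**Theorem 1 (Contraction).** Under Assumptions 1–4, for every $g$,

$$\Pi\Big(n_g\min\{1,\|\beta_g-\beta_{0,g}\|_2^2\}\le N^{\gamma_*}(\log N)^{2d+4}\,\Big|\,\mathcal D_N\Big)\to1 .$$

Thus a group of size $N^\gamma$ is estimated consistently whenever $\gamma>\gamma_*$. This exponent cannot be lowered.

**Theorem 2 (Inconsistency).** Let Assumptions 1, 2 and 4 hold, and let $m\le N^\gamma$ with $0<\gamma<\gamma_*$. There are functions $r_N\ge0$ with $\|r_N\|_{\mathcal C^\alpha}\to0$ and the following property. If $\beta_{0,g}=r_Ne$ for all $g<G$, then for every fixed $\beta_{0,G}\in\mathcal C^\alpha$ that is not identically zero, there is $\delta>0$ such that

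$$\Pi\big(\|\beta_G-\beta_{0,G}\|_1\le\delta\mid\mathcal D_N\big)\to0 .$$

The exponent in Theorem 1 is also sharp above the threshold, even if the small group has a constant coefficient.

**Theorem 3 (Sharp exponent).** Let Assumptions 1, 2 and 4 hold. Let $m\le N^\gamma$ with $0<\gamma<1$, let $\beta_{0,G}\equiv e$, and fix $\eta>0$. Then

$$\Pi\Big(\|\beta_G-e\|_1\le N^{-(\gamma-\gamma_*)_+/2-\eta}\,\Big|\,\mathcal D_N\Big)\to0$$

in each of the following cases, where $\beta_{0,1}=\dots=\beta_{0,G-1}=re$:

1. along all $N$, for suitable $r=r_N$ tending to zero in $\mathcal C^\alpha$;
2. along a subsequence, for a suitable fixed $r$ in the unit ball of $\mathcal C^\alpha$.

**Remark 1.** The proof of Theorem 1 also applies to the single-group prior $h_\lambda(W)$. Fitting group $G$ alone therefore gives the rate $m^{-\alpha/(2\alpha+d)}$, up to logarithms. For $m=\lfloor N^\gamma\rfloor$, the exponents compare as follows.

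| Size of the smaller group | Separate fit | Joint fit, worst case |
|---|---|---|
| $\gamma_*<\gamma<1$ | $m^{-\alpha/(2\alpha+d)}$ | $m^{-\alpha/(2\alpha+d)}(N/m)^{d/(4\alpha+2d)}$ |
| $0<\gamma<\gamma_*$ | $m^{-\alpha/(2\alpha+d)}$ | inconsistent |

For Lipschitz coefficients in three dimensions, the threshold is $m=N^{3/5}$.

**Remark 2.** Take $\eta$ small in case 2 of Theorem 3. Under Assumption 2, the single-group rate then fails to carry over to the multi-group posterior at a fixed truth, for every $\gamma<1$.

## 4 Construction of the coefficients

Fix $0<\zeta\le\min(\alpha,1)$ and define $b,\ell,t,a_*$ by

$$N=b^{2\alpha+d+\zeta},\qquad \ell=(\log b)^{-2},\qquad t=\ell b^{-\alpha},\qquad a_*=\frac b{\sqrt{8\alpha\log b}} .$$

Let $w_0$ be smooth, with values in $[0,1]$, supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Write $v=(x,v')$ with $x\in\mathbb R$, and fix an odd integer $k>\alpha$. For a center $v_0$, put $w(v)=w_0\{(v-v_0)/\ell\}$ and

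$$r_b(v)=w(v)\big\{\ell^{\alpha+1}+t\cos bx+t(\sin bx)_+^k\big\}. \tag{1}$$

For large $b$, we have $r_b\ge0$ and $\|r_b\|_{\mathcal C^\alpha}\le C\ell$.

The last term has kinks at the multiples of $\pi/b$. To reproduce a kink economically, the group-specific deviation must vanish near it. At such a point the shared field alone determines the height of the coefficient. The cosine makes consecutive heights alternate, so the shared field must oscillate.

We use two versions of the construction. In each, $\mathcal Q\subset\mathcal B$ is a cube of side $s$ with the same center as $\mathcal B$. The function $\chi$ is the translate and dilate of $w_0$ that is supported in $\mathcal Q$ and equals one on the concentric cube of side $s/2$.

**(A)** Take $s=4\ell$ and $r=r_b$, with $v_0$ the center of $\mathcal B$.

**(B)** Fix $s\in(0,1)$. Choose sample sizes $N_1<N_2<\cdots$ whose associated frequencies satisfy $\log b_{j+1}\ge N_j$. If $N_1$ is large, the functions $r_{b_j}$ can be given disjoint supports inside $\{\chi=1\}$, and $r=\sum_jr_{b_j}$ lies in the unit ball of $\mathcal C^\alpha$. In this version, limits are taken along $N=N_J$, $b=b_J$.

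Define

$$c_d=(2\pi)^{-d}\int_{\mathbb R^d}(1-|\omega|^2/8)_+\,d\omega .$$

**Proposition 1 (Prior mass).** Let Assumptions 1, 2 and 4 hold. Fix $0\le\theta\le\alpha$ and suppose $m\le b^{d-\zeta+2\theta}$. Let $\beta_{0,g}=re$ for $g<G$, with $r$ as in (A) or (B), and let $\beta_{0,G}\equiv e$. If $\theta=0$, we allow any fixed $\beta_{0,G}\in\mathcal C^\alpha$. Then

$$\Pi\Big(\sum_gn_g\|\beta_g-\beta_{0,g}\|_\infty^2\le Cb^{d-\zeta}\Big)\ge e^{-T_1},$$

where, for a constant $C_0$ that does not depend on $s$,

$$T_1=a_*^d\Big[\big\{(q+o(1))c_d\theta^{1+d/2}+C_0s^d\big\}(\log b)^{1+d/2}+C_0\Big].$$

**Proposition 2 (Roughness of the shared field).** Under the conditions of Proposition 1, for every $\eta\in(0,1)$,

$$\Pi\big(a\le(1-\eta)a_*\mid\mathcal D_N\big)\to0.$$

The proof of Proposition 1 uses $a\approx a_*$, so the two propositions involve the same constant. That agreement yields the exact exponent in Theorem 3.

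## 5 Discussion

Under our assumptions, the rate for each group is governed by the resolution $N^{1/(2\alpha+d)}$ available to the largest group. The model is correctly specified throughout. The loss arises because thresholding leaves the shared field poorly determined wherever the large group has no effect.

The inconsistency in Theorem 2 uses large-group coefficients that change with $N$. For fixed coefficients, we prove the rate lower bound in Theorem 3, but not inconsistency. We also do not determine the logarithmic factors or decide consistency at $\gamma=\gamma_*$.

The implementation of Roy and Lan uses a low-rank approximation and an inverse Wishart prior on the cross-component covariance. Our theorems do not cover these modifications. A learned covariance could shrink the shared oscillations, and its exact effect remains open, as does the case of growing $G$.

# Supplementary materials

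## S1 Additional results

Write $W^a$ for the $\mathbb R^q$-valued field with a fixed scale $a$. Its coordinates have spectral density

$$\hat\kappa_a(\omega)=\pi^{d/2}a^{-d}e^{-|\omega|^2/(4a^2)}.$$

Each coordinate is the convolution of white noise with $\varphi_a(v)=Ca^{d/2}e^{-2a^2|v|^2}$. It extends to an entire function, with second moment $e^{4a^2|\operatorname{Im}z|^2}$ at $z\in\mathbb C^d$.

We use three standard facts. The first two can be found in Ghosal and van der Vaart (2017), and the third is due to Royen (2014).

* **Borell's inequality.** A centered Gaussian element $X$ of a separable Banach space, with weak variance $\sigma^2$, satisfies $P(\|X\|>E\|X\|+\sigma\sqrt{2u})\le e^{-u}$.
* **Shift inequality.** For symmetric $A$, $P(W^a-F\in A)\ge e^{-\|F\|_a^2/2}P(W^a\in A)$, where $\|F\|_a^2=(2\pi)^{-d}\int|\hat F|^2/\hat\kappa_a$.
* **Gaussian correlation inequality.** A centered Gaussian measure satisfies $P(A\cap A')\ge P(A)P(A')$ for closed symmetric convex sets $A,A'$.

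**Lemma S1 (Small balls).**

(i) For fixed $\epsilon>0$ and all $a\ge1$, $P(\|W^a\|_\infty\le\epsilon)\ge e^{-C_\epsilon a^d}$.

(ii) Let $a\to\infty$ and $u\asymp\log a$. If $U$ is a cube of side $s\in[(\log a)^{-3},1]$, then

$$-\log P\big(\sup\nolimits_U|W^a|\le e^{-u}\big)\le(q+o(1))c_d(sa)^du^{1+d/2}.$$

(iii) For $a,u\ge1$ and every integrable $f$,

$$-\log P\big(\|W^a-f\|_1\le e^{-u}\big)\ge qa^d\big(c_du^{1+d/2}-Cu^{d/2}\big).$$

*Proof.* (i) Cover $\mathcal B$ by $O(a^d)$ cubes of side $1/a$. The event has the same positive probability on each, independently of $a$. Apply the correlation inequality.

(ii) It suffices to treat one coordinate, at radius $2\epsilon=e^{-u}/\sqrt q$. Let $U'$ be the concentric cube of side $s'=s+2a^{-1/2}$. Let $V$ be the convolution of the $s'$-periodization of $\varphi_a$ with the white noise restricted to $U'$.

On $U$, the field $W^a-V$ and its gradient have variance at most $e^{-ca}$. Hence $\sup_U|W^a-V|\le\epsilon$ with probability tending to one. By the correlation inequality, it remains to bound $P(\sup|V|\le\epsilon)$ from below.

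The periodic field $V$ has the law of

$$\sum_{\omega\in(2\pi/s')\mathbb Z^d}\sigma_\omega\xi_\omega(\cos\omega^Tv+\sin\omega^Tv),\qquad \sigma_\omega^2=\hat\kappa_a(\omega)/s'^d,$$

with independent standard normal $\xi_\omega$. Put $\tau=\epsilon(as')^{-d/2}(\log a)^{-d-1}$, and require $\sigma_\omega|\xi_\omega|\le\tau$ whenever $\sigma_\omega>\tau$. The negative log probability of this event is at most

$$\sum_{\sigma_\omega>\tau}\{\log(\sigma_\omega/\tau)+C\}=(1+o(1))c_d(sa)^du^{1+d/2}.$$

Here we used $\log(\sigma_\omega/\tau)=u-|\omega|^2/(8a^2)+O(\log\log a)$ and a Riemann sum.

Conditionally on this event, the summands remain independent and symmetric. Thus $V$ is sub-Gaussian, with variance proxy at most

$$C\sum_\omega\min(\sigma_\omega,\tau)^2\le C\epsilon^2(\log a)^{-3d/2-2}.$$

The proxy of $V(v)-V(\tilde v)$ is at most $a^3|v-\tilde v|^2$ times this bound. Dudley's entropy inequality gives a conditional expectation $E\sup|V|=o(\epsilon)$. This proves (ii).

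(iii) By independence, again consider one coordinate. Put $\epsilon=e^{-u}$, $J=\lceil a\sqrt u\rceil$ and $n=J^d$. The quantity $n\|W^a-f\|_1$ is the average of $\sum_j|W^a(z_j)-f(z_j)|$ over translates $(z_j)$ of the $n$-point grid of spacing $1/J$. Markov's and Jensen's inequalities give

$$P(\|W^a-f\|_1\le\epsilon)\le e^n\sup_{(z_j)}E\exp\Big\{-\epsilon^{-1}\sum_j|W^a(z_j)-f(z_j)|\Big\}.$$

Add independent $\mathrm{Normal}(0,\epsilon^2)$ variables to the $W^a(z_j)$. By the triangle inequality, this reduces the expectation by a factor of at most $C^n$. Now bound the resulting Gaussian density by its maximum and integrate. The probability is at most $C^n\det(I+\epsilon^{-2}\Sigma)^{-1/2}$, where $\Sigma$ is the covariance matrix on the grid.

The matrix $\Sigma$ is Toeplitz, with symbol at least $J^d\hat\kappa_a(\omega)$ for $\omega\in[-\pi J,\pi J]^d$. Each eigenvalue is the average of the symbol against the squared modulus of the Fourier transform of its unit eigenvector. These weights sum to $n$. Concavity of the logarithm therefore gives

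$$\tfrac12\log\det(I+\epsilon^{-2}\Sigma)\ge\frac1{2(2\pi)^d}\int_{[-\pi J,\pi J]^d}\log(1+\epsilon^{-2}J^d\hat\kappa_a)\,d\omega\ge c_da^du^{1+d/2}.$$

The last step uses $J^d\hat\kappa_a\ge e^{-|\omega|^2/(4a^2)}$ and $\pi J\ge a\sqrt{8u}$. Finally, $n\le Ca^du^{d/2}$. ∎

For the next lemma, let $N=b^{2\alpha+d+\zeta}$, now allowing $0\le\zeta\le\min(\alpha,1)$. For a large constant $C_1$, put

$$T=b^d(\log b)^{d+1},\qquad \bar a=(C_1T)^{1/d}.$$

Let $\mathcal H_N$ be the set of parameters for which all $G+1$ latent fields are bounded by $C_1\sqrt T$ on the complex neighborhood of $\mathcal B$ of coordinatewise radius $1/\bar a$.

**Lemma S2 (Localization).** Let Assumptions 1–4 hold. Suppose that

$$\Pi\Big(\sum_gn_g\|\beta_g-\beta_{0,g}\|_\infty^2\le T_0\Big)\ge e^{-T_1},\qquad T_0\ge1,\qquad T_2:=T_1+T_0\log b\le T .$$

(i) If $e^{T_2}\Pi(E_N)\to0$, then $\Pi(E_N\mid\mathcal D_N)\to0$.

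(ii) The posterior concentrates on the parameters in $\mathcal H_N$ that satisfy, for all $g$,

$$n_g\min\{1,\|\beta_g-\beta_{0,g}\|_2^2\}\le T(\log b)^{d+3}.$$

*Proof.* On the set in the hypothesis, the log likelihood ratio against the truth has expected absolute value at most $CT_0$. By Jensen's and Markov's inequalities, the integrated likelihood ratio is at least $e^{-T_2}$ with probability $1-O(1/\log b)$. Its integral over $E_N$ has expectation $\Pi(E_N)$. This proves (i).

Given a scale at most $\bar a$, the mean value inequality bounds the expected supremum of a field on a polydisc with real center and radius $2/\bar a$ by a constant. Borell's inequality, a union bound over $O(\bar a^d)$ polydiscs, and the gamma tail give $\Pi(\mathcal H_N^c)\le e^{-2T}$ for large $C_1$. By (i), we may restrict to $\mathcal H_N$.

On $\mathcal H_N$, approximate the fields by Taylor polynomials of degree $O(\log b)$ on $O(\bar a^d)$ small cubes. Discretize the coefficients and the thresholds. This shows that the possible $\beta_g$ have sup-norm entropy at most $CT(\log b)^{d+1}$ at radius $1/N$.

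Let $\Delta_g^2=p^{-1}\sum_j|\beta_g(v_j)-\beta_{0,g}(v_j)|^2$. The Hellinger affinity for one observation $(D_i,Y_i)$ is $(1+\sigma^2/4)^{-1/2}$, where $c_{\min}\Delta_g^2\le\sigma^2\le c_{\max}\Delta_g^2$. The Hellinger distance is thus comparable to $\min(1,\Delta_g)$.

Put $n_g\epsilon^2=T(\log b)^{d+2}$. If $\epsilon\ge1$, there is nothing more to prove. Otherwise we use the Le Cam–Birgé tests (Ghosal, Ghosh and van der Vaart, 2000, Section 7). A set at Hellinger distance at least $\epsilon$ from the truth, with entropy $H$ at a small multiple of $\epsilon$, can be tested from $n$ observations with errors at most $e^{H-cn\epsilon^2}$. Hence $\mathcal H_N\cap\{\Delta_g>\epsilon\}$ can be tested from group $g$ with errors at most $e^{-2T}$. The lower bound on the integrated likelihood shows that its posterior mass vanishes.

Finally, Cauchy's estimate shows that $\beta_g$ is $C\bar a\sqrt T$-Lipschitz on $\mathcal H_N$. Therefore

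$$\|\beta_g-\beta_{0,g}\|_2\le\Delta_g+C\bar a\sqrt T/N+CN^{-\min(\alpha,1)}\le\Delta_g+C\sqrt{T/N},$$

where we used $d\ge2$ and $\zeta\le\alpha$. This proves (ii). ∎

The next lemma shows that a kink can be reproduced only by activating the threshold.

**Lemma S3 (Kinks).** For positive integers $K,k,q$, there is $c>0$ with the following property. Let $P,Q$ be $\mathbb R^q$-valued polynomials in $\xi$ of degree at most $K$, and let $\mu\ge0$. If

$$\|P+h_\mu(Q)-\xi_+^ke\|_{L^2[-1,1]}\le c,$$

then $\{\xi\in[-1,1]:|Q(\xi)|\le\mu\}$ has measure at least $c$.

*Proof.* Otherwise there are $P_i,Q_i,\mu_i$ such that $E_i=P_i+h_{\mu_i}(Q_i)-\xi_+^ke$ tends to zero in $L^2$, and the measure of $Z_i=\{|Q_i|\le\mu_i\}$ tends to zero. Put $S_i=P_i+Q_i$, $u_i=Q_i/|Q_i|$ and $\Lambda_i=1+\mu_i$. Off $Z_i$,

$$S_i-\xi_+^ke=\mu_iu_i+E_i. \tag{2}$$

Along a subsequence, $\bar Q_i=Q_i/\sup_{[-1,1]}|Q_i|$ converges to a nonzero polynomial $\bar Q$, and $\mu_i/\Lambda_i\to\vartheta\in[0,1]$.

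We use the following form of Remez's inequality. For polynomials of bounded degree, the supremum on $[-1,1]$ is at most a constant times the $L^1$ norm on any subset of measure at least $1/2$. We apply it on $[-1,0]\setminus Z_i$ and on $[0,1]\setminus Z_i$.

Take the exterior product of (2) with $\bar Q_i$, which removes the term $\mu_iu_i$. The negative half-interval gives $\bar Q_i\wedge S_i\to0$ uniformly on $[-1,1]$. The positive half then gives $\bar Q\wedge e=0$. Consequently $|e^Tu_i|\to1$ almost everywhere.

Next, (2) implies that

$$|S_i-\xi_+^ke|^2-\mu_i^2=2\mu_iu_i^TE_i+|E_i|^2,$$

which is $o(\Lambda_i)$ in $L^1$ off $Z_i$. Thus both polynomials $|S_i|^2-\mu_i^2$ and $|S_i-\xi^ke|^2-\mu_i^2$ are uniformly $o(\Lambda_i)$. Subtracting them and dividing by $\xi^k$ gives $2e^TS_i-\xi^k=o(\Lambda_i)$.

Substitute (2) on the negative half-interval, divide by $\Lambda_i$, and pass to the limit in measure. We obtain $(1-\vartheta)|\xi|^k=2\vartheta$ for almost every $\xi\in[-1,0]$. This is impossible. ∎

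The last lemma is an application of the classical Blaschke product for a strip.

**Lemma S4 (Dense zeros).** Fix $\nu>0$, and put $y=\nu(\log b)/b$ and $L=\lceil(\log b)^2\rceil$. Let $f$ be entire, real on $\mathbb R$, and of at most polynomial growth in horizontal strips. Suppose it has distinct real zeros $z_j$, $1\le|j|\le L$, with $|z_j-x_0|\le(|j|+1)\pi/b$. Then, uniformly in $f$,

$$|f(x_0)|^2\le b^{-2\nu+o(1)}\,y^{-1}\int_{\mathbb R}|f(x+iy)|^2e^{-|x-x_0|/y}\,dx .$$

*Proof.* The function $B(z)=\prod_j\tanh\{\pi(z-z_j)/(4y)\}$ has modulus one on the lines $\operatorname{Im}z=\pm y$, and $f/B$ is analytic between them. Subharmonicity and the Poisson formula for the strip give

$$|f(x_0)|^2\le|B(x_0)|^2\int|f(x+iy)|^2\frac1{2y}\operatorname{sech}\frac{\pi(x-x_0)}{2y}\,dx.$$

Put $\sigma=\pi^2/(4by)\asymp1/\log b$. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$,

$$-\log|B(x_0)|\ge2\sum_{j=2}^{L+1}\log\coth(j\sigma)\ge\frac2\sigma\int_{2\sigma}^{(L+2)\sigma}\log\coth x\,dx=by-O(\log\log b).$$

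The claim follows because $by=\nu\log b$. ∎

## S2 Proofs

### Proof of Theorem 1

Take $\zeta=0$. Extend each $\beta_{0,g}$ to a compactly supported Hölder function on $\mathbb R^d$. A smooth Fourier cutoff at frequency $b$ gives $F_g$ with $\|F_g-\beta_{0,g}\|_\infty\le Cb^{-\alpha}$ and $\|F_g\|_{a_g}^2\le Cb^d$ for $a_g\in[b,b+1]$.

Require all scales to lie in $[b,b+1]$. Require also that all thresholds, $\|W\|_\infty$ and all $\|W_g-F_g\|_\infty$ be at most $b^{-\alpha}$. Then $\|\beta_g-\beta_{0,g}\|_\infty\le Cb^{-\alpha}$.

By the shift inequality and Lemma S1(ii), this event has prior mass at least $\exp\{-Cb^d(\log b)^{1+d/2}\}$. Apply Lemma S2(ii) with $T_0=Cb^d$. ∎

### Proof of Proposition 1

*Step 1: Latent representation.* In version (B), let $w_j,\ell_j,t_j$ be the quantities associated with $b_j$, and set

$$\phi=\sum_{j\le J}w_j(\ell_j^{\alpha+1}+t_j\cos b_jx),\qquad \psi=\sum_{j\le J}t_jw_j\sin^kb_jx .$$

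In version (A), use the single term with frequency $b$. The supports are disjoint and $k$ is odd, so $r=\phi+\psi_++O(N^{-2})$. Also $\phi\ge0$.

Restrict all thresholds to $[R/2,R]$, an event of constant prior probability. Define

$$F=(\lambda\chi+\phi)e,\qquad F_g=(\lambda_g\chi+\psi)e\quad(g<G),$$

$$F_G=\{1+\lambda_G+\lambda(1-\chi)-\phi+tw\cos bx\}e .$$

Multiply $F_G$ by a fixed smooth cutoff that equals one on $\mathcal B$. In (B), take $N_1$ large enough that $|\psi|\le R/2$ and $\phi-tw\cos bx\le1$. In (A), these bounds hold for large $N$. Direct substitution gives, on $\mathcal B$,

$$h_\lambda\{F+h_{\lambda_g}(F_g)\}=\begin{cases}(\phi+\psi_+)e,&g<G,\\ (1+tw\cos bx)e,&g=G.\end{cases} \tag{3}$$

*Step 2: Cost of the representation.* Call a function *slow* if it is bounded by a constant independent of $s$, is supported in a fixed bounded set, and has derivatives of each order $i$ of size $O((\log b)^{2i})$. The functions $w$ and $\chi$ are slow. So are the sums over $j<J$ above, since $b_j\le\log b$.

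Repeated integration by parts shows that truncating the Fourier transform of a slow function to $|\omega|\le b^{1/4}$ changes the function by $o(1/N)$ uniformly.

Now $F_G$ is slow, and $F$ is a slow function plus $tw\cos(bx)e$. Each $F_g$ with $g<G$ is a slow function plus a linear combination of terms $tw\sin(ibx)e$ with $1\le i\le k$. Truncate each slow factor, and call the results $\bar F,\bar F_g,\bar F_G$. Restrict the scales to

$$a\in[a_*,a_*+1],\qquad a_g\in[ka_*,ka_*+1]\quad(g<G),\qquad a_G\in[\sqrt b,\sqrt b+1].$$

This event has prior mass at least $e^{-Ca_*^d}$. By Plancherel's identity,

$$\|\bar F\|_a^2\le Ca^d\Big[1+t^2\exp\big\{(b+b^{1/4})^2/(4a_*^2)\big\}\Big]\le Ca_*^d,$$

because the exponential is $(1+o(1))b^{2\alpha}$ and $t\le b^{-\alpha}$. In the same way, $\|\bar F_g\|_{a_g}^2\le Ca_*^d$ for every $g\le G$.

*Step 3: Residual fields.* Put $Z=W-\bar F$ and $Z_g=W_g-\bar F_g$. Require that

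* $|Z|\le\min(R/4,b^{-\theta})$ on $\mathcal B$, and $|Z|\le1/N$ on $\mathcal Q$;
* for $g<G$, $|Z_g|\le R/4$ on $\mathcal B$, and $|Z_g|\le1/N$ on $\mathcal Q$;
* $|Z_G|\le1/N$ on $\mathcal B$.

Let $g<G$. Outside $\mathcal Q$, we have $|W|<\lambda$ and $|W_g|<\lambda_g$, so $\beta_g=0=re$. Inside $\mathcal Q$, (3) and the Lipschitz property give $|\beta_g-re|\le C/N$.

Similarly, $\|\beta_G-e\|_\infty\le Cb^{-\theta}$, since $t\le b^{-\theta}$. When $\theta=0$, the same bound holds with any fixed bounded function in place of $e$. Thus

$$\sum_gn_g\|\beta_g-\beta_{0,g}\|_\infty^2\le C/N+Cmb^{-2\theta}\le Cb^{d-\zeta}.$$

Apply the shift inequality, the correlation inequality, and Lemma S1(i)–(ii). The contributions to the negative log probability are as follows.

* The shifts and the bounds of constant radius contribute at most $Ca_*^d$.
* The bound on $Z_G$ contributes $o(a_*^d)$.
* The bounds on $\mathcal Q$ contribute at most $Cs^da_*^d(\log b)^{1+d/2}$.
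* If $\theta>0$, the bound on $Z$ over $\mathcal B$ contributes at most $(q+o(1))c_da_*^d(\theta\log b)^{1+d/2}$.

Their sum has the stated form. ∎

### Proof of Proposition 2

By Proposition 1, Lemma S2 applies. We may therefore restrict to the set $A_N$ of parameters in $\mathcal H_N$ with

$$\|\beta_1-re\|_2^2\le T(\log b)^{d+3}/N=b^{-2\alpha-\zeta+o(1)}.$$

All error terms below are uniform over $A_N$.

*Step 1: Good segments.* Consider the cube of side $\ell$ centered at the current bump. On it, $r$ equals the expression in braces in (1), and $r\ge\ell^{\alpha+1}/2$.

Put $L=\lceil(\log b)^2\rceil$. Consider the segments $\{(x,v'):|x-\bar x|\le(L+1)\pi/b\}$ in this cube for which $\bar x$ is a multiple of $2(L+1)\pi/b$. Measure them by counting measure in $\bar x$ and Lebesgue measure in $v'$. They do not overlap, and their total mass is $b^{1+o(1)}$. By Markov's inequality, at least half of this mass consists of *good* segments, on which

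$$\int|\beta_1-re|^2\,dx\le b^{-1-2\alpha-\zeta/2}. \tag{4}$$

*Step 2: The shared field alternates.* Put $\rho=b^{-\zeta/(8k)}$ and $\tau=t\rho^k$. On a good segment, fix $|j|\le L$ and substitute

$$x=\bar x+j\pi/b+(-1)^j\rho\xi/b,\qquad \xi\in[-1,1].$$

Then $t(\sin bx)_+^k=\tau\xi_+^k+o(\tau)$ and $\cos bx=(-1)^j+o(1)$. Lemma 1 and (4) give

$$\int_{-1}^1\big|W+h_{\lambda_1}(W_1)-(r+\lambda)e\big|^2d\xi\le\rho^{-1}b^{-2\alpha-\zeta/2+o(1)}=o(\tau^2).$$

On $\mathcal H_N$, Cauchy's estimate bounds the degree-$K$ Taylor remainders of $W$ and $W_1$ on this interval by $C\sqrt T(\rho\bar a/b)^{K+1}$. Since $\bar a=b^{1+o(1)}$, this is $o(\tau)$ for a sufficiently large fixed $K\ge k$. Hence there are polynomials $P,Q$ of degree at most $K$ such that, uniformly in $\xi$,

$$\tau P=W-(\ell^{\alpha+1}+\lambda+t\cos bx)e+o(\tau),\qquad \tau Q=W_1+o(\tau).$$

With $\mu=\lambda_1/\tau$, it follows that $\|P+h_\mu(Q)-\xi_+^ke\|_{L^2}=o(1)$. By Lemma S3, $h_\mu(Q)$ vanishes on a set of measure at least $c$. For large $N$, that set must contain a point at which $|P|\le2$.

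Define $f(z)=e^TW(z,v')-\ell^{\alpha+1}-\lambda$. We have found points $x_j$ with

$$|x_j-\bar x-j\pi/b|\le\rho/b,\qquad f(x_j)=(-1)^jt(1+o(1)),\qquad |j|\le L. \tag{5}$$

*Step 3: Alternation forces complex growth.* By (5), $f$ has a zero between each pair of consecutive points. These zeros satisfy the hypothesis of Lemma S4 at $x_0$. The growth hypothesis holds almost surely, simultaneously in $v'$, by stationarity, Borell's inequality and the Borel–Cantelli lemma.

Fix $\nu\in\{2\alpha,\alpha+d\}$ and put $y=\nu(\log b)/b$. Since $|x_0-\bar x|\le y$, every good segment satisfies

$$t^2\le b^{-2\nu+o(1)}y^{-1}\int_{\mathbb R}|f(x+iy)|^2e^{-|x-\bar x|/y}\,dx .$$

The centers $\bar x$ lie in $[0,1]$ and are more than $y$ apart, so $\sum_{\bar x}e^{-|x-\bar x|/y}\le Ce^{-|x|}$. Integrate over the good segments. They have mass $b^{1+o(1)}$, while $y^{-1}=b^{1+o(1)}$ and $t=b^{-\alpha+o(1)}$. Thus, on $A_N$,

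$$X_y+1\ge b^{2\nu-2\alpha-o(1)}, \tag{6}$$

where

$$X_y=\int_{\mathbb R\times[0,1]^{d-1}}|e^TW(x+iy,v')|^2e^{-|x|}\,dx\,dv' .$$

*Step 4: Such growth is too improbable at small scales.* Given $a$, the variable $X_y^{1/2}$ is a Hilbert norm of a Gaussian element, and $EX_y=2e^{4a^2y^2}$. The map from white noise to $e^TW(\cdot+iy,\cdot)$ is the Fourier multiplier $\hat\kappa_a(\omega)^{1/2}e^{-y\omega_1}$. Its squared operator norm is $\pi^{d/2}a^{-d}e^{4a^2y^2}$. The weak variance is bounded both by this quantity and by $EX_y$.

By Borell's inequality, with conditional prior probability at least $1-e^{-2T}$,

$$X_y\le Ce^{4a^2y^2}\{1+T\min(1,a^{-d})\}. \tag{7}$$

If $a\le b/\log b$, choose $\nu=\alpha+d$. The right side of (7) is at most $b^{d+o(1)}$, whereas (6) requires $b^{2d-o(1)}$.

If $b/\log b<a\le(1-\eta)a_*$, choose $\nu=2\alpha$. The right side of (7) is at most $b^{2\alpha(1-\eta)^2+o(1)}$, whereas (6) requires $b^{2\alpha-o(1)}$.

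In both cases, (6) and (7) are incompatible for large $N$. Hence $\Pi(A_N\cap\{a\le(1-\eta)a_*\})\le e^{-2T}$, and Lemma S2(i) completes the proof. ∎

### Proof of Theorem 2

Since $\gamma<\gamma_*$, we can choose $\zeta$ so that $\gamma(2\alpha+d+\zeta)\le d-\zeta$. Use version (A) with $\theta=0$. Then $s^d(\log b)^{1+d/2}\to0$. By Proposition 1, Lemma S2 applies with $T_2\le C_2a_*^d$ for a constant $C_2$.

Choose a cube $U\subset\mathcal B$, of side $\sigma$, on which $|\beta_{0,G}|\ge c_0>0$. On $U$, define

$$f=\beta_{0,G}+\lambda\beta_{0,G}/|\beta_{0,G}|-h_{\lambda_G}(W_G).$$

Under the prior, $f$ is independent of $(a,W)$. By Lemma 1, the event $\|\beta_G-\beta_{0,G}\|_1\le\delta$ implies

$$\int_U|W-f|\le(1+2R/c_0)\delta.$$

Rescale $U$ to the unit cube and define $u$ by $e^{-u}=\sigma^{-d}(1+2R/c_0)\delta$. For small $\delta$, Lemma S1(iii) gives

$$\Pi\big(a>a_*/2,\ \|\beta_G-\beta_{0,G}\|_1\le\delta\big)\le\exp\Big\{-q(\sigma a_*/2)^d\big(c_du^{1+d/2}-Cu^{d/2}\big)\Big\}.$$

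Fix $\delta$ so small that the right side is at most $\exp\{-(C_2+1)a_*^d\}$. The posterior mass of this event vanishes by Lemma S2(i). The posterior mass of $\{a\le a_*/2\}$ vanishes by Proposition 2. ∎

### Proof of Theorem 3

Put

$$\theta=\tfrac12\{\gamma(2\alpha+d+\zeta)-d+\zeta\}_+,\qquad \theta'=(2\alpha+d+\zeta)\{\tfrac12(\gamma-\gamma_*)_++\eta\}.$$

Then $m\le b^{d-\zeta+2\theta}$, and the radius in the theorem is $b^{-\theta'}$. As $\zeta\downarrow0$,

$$\theta\to\tfrac12(2\alpha+d)(\gamma-\gamma_*)_+<\alpha,\qquad \theta'-\theta\to(2\alpha+d)\eta.$$

Fix $\zeta$ so that $\theta<\min(\alpha,\theta')$. Next choose $\eta'>0$ and $s_0>0$ such that

$$qc_d(1-\eta')^d\theta'^{\,1+d/2}>qc_d\theta^{1+d/2}+C_0s_0^d. \tag{8}$$

For case 1, use version (A), in which $s\le s_0$ eventually. For case 2, use version (B) with $s=s_0$. By Proposition 1, Lemma S2 applies with

$$T_2\le\{qc_d\theta^{1+d/2}+C_0s_0^d+o(1)\}\,a_*^d(\log b)^{1+d/2}.$$

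By Lemma 1, the event $\|\beta_G-e\|_1\le b^{-\theta'}$ implies

$$\|W+h_{\lambda_G}(W_G)-(1+\lambda)e\|_1\le(1+2R)b^{-\theta'}.$$

Condition on all variables except $W$ and apply Lemma S1(iii). This yields

$$-\log\Pi\big(a>(1-\eta')a_*,\ \|\beta_G-e\|_1\le b^{-\theta'}\big)\ge\{qc_d(1-\eta')^d\theta'^{\,1+d/2}-o(1)\}\,a_*^d(\log b)^{1+d/2}.$$

By (8), the right side exceeds $T_2$ by a quantity tending to infinity. Lemma S2(i) removes this event, and Proposition 2 removes $\{a\le(1-\eta')a_*\}$. ∎
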